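# Planar Pose Graph Optimization with Anisotropic Noise: From First-Order Stationarity to Near-Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warke, Ramos, Ganesh, Brink and Hale formulated planar pose graph optimization (PGO) with correlated Lie-theoretic noise. They gave an $O(\varepsilon^{-2})$ iteration bound for reaching an $\varepsilon$-critical point from any initialization, with no guarantee on the quality of that point. We give an algorithm for the same objective whose output is both $\varepsilon$-critical and within $\delta\Lambda$ of the global minimum, where $\Lambda$ is the total weight of the measurements. The measurements are arbitrary. For fixed $\delta$ and bounded anisotropy, the running time is quasi-polynomial on planar graphs, on graphs excluding a fixed minor, and on such graphs with local loop closures added. On square lattice maps with random noise, the guarantee is a relative one, uniformly from vanishing to constant noise. The local phase of the algorithm needs $O(\varepsilon^{-3/2})$ iterations on every graph. The main tool is a separator theorem that compresses the positions along a separator to polylogarithmically many coordinates.

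## I. Introduction

PGO estimates a collection of poses from noisy relative measurements. Its likelihood is nonconvex, and the available guarantees of global optimality concern small noise. The semidefinite relaxation of SE-Sync is exact below a noise threshold [2], and a recent landscape analysis gives an explicit sufficient noise bound in the plane [3]. Both use isotropic costs. With anisotropic weights, semidefinite relaxations can lose tightness even at low noise [4].

Warke et al. [1] treat a Lie-theoretic likelihood with arbitrarily large, anisotropic noise. Their main result [1, Theorem 3] states that a Riemannian trust-region method reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ iterations from any initialization. It does not compare the resulting cost with the optimum.

We keep their objective and strengthen the conclusion. Our contributions are the following.

- We compute an $\varepsilon$-critical point whose cost is within $\delta\Lambda$ of the **global** minimum. The time is quasi-polynomial when the graph has a minor-free backbone (Section II-B) and the anisotropy is at most polylogarithmic. No noise threshold is involved.
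- Under the noise model of [1], we give conditions under which the cost is within a factor $1+\zeta$ of the minimum, for any fixed $\zeta>0$. We also show that the additive guarantee is NP-hard to obtain on unrestricted graphs.
- On every graph, we lower the iteration bound for stationarity to $O(\varepsilon^{-3/2})$, with constants polynomial in the data. The analysis covers the points where the objective is not differentiable, which the argument of [1] does not (Remark 1).

The global result is a complexity guarantee. Its exponents are large, and we do not propose it as a practical solver.

The closest works on the problem are [1]–[5]. The method of [5] exploits graph structure, but its global guarantee needs a tight relaxation. We know of no earlier approximation scheme for PGO on planar graphs. Enumerating poses on ordinary separators takes time $\exp(\tilde O(\sqrt N))$ for $N$ poses. The exponent $3/2$ is that of cubic regularization [6], [7], and higher-order models lower the evaluation count further [8]. Those results require smoothness, and our only addition to them is a step that moves away from the nonsmooth set.

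The global phase combines nested dissection [9], Baker's choice of a cheap layer [10], and Arora's idea of restricting an interface to few parameters [11]. Deleting a cheap layer does not suffice here, because positions are unbounded and a deleted edge pays for the square of its mismatch. We therefore compress the positions on the layer. Related low-rank estimates are known for elliptic equations on Euclidean domains [12], whereas ours needs no geometry or degree bound. Its proof adapts the flow-crossing method of [13], [14] and the almost-embeddings of [15] to the random walk loop measure [17]. It also uses the ball growing of [16].

Section II fixes notation and Section III states the problem. Section IV describes the algorithm and Section V analyzes it. Section VI treats random noise and hardness, and Section VII concludes. The appendices prove the separator theorem.

## II. Preliminaries

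### A. Poses and the logarithm map

A pose has a heading $\theta\in\mathbb R/2\pi\mathbb Z$ and a position $t\in\mathbb R^2$. Up to sign, its planar unit dual quaternion is
$$\mathbf x=\big[\cos(\theta/2);\ \sin(\theta/2);\ \tfrac12\operatorname{Rot}(-\theta/2)\,t\big]\in\mathbb R^4,$$
where $\operatorname{Rot}$ denotes a rotation matrix. For $\theta\in(-\pi,\pi]$, the logarithm of [1] is, again up to sign,
$$\operatorname{Log}\mathbf x=\tfrac12[\theta;\ V(\theta)t],\qquad V(\theta)=\frac{\operatorname{Rot}(-\theta/2)}{\operatorname{sinc}(\theta/2)}.$$
The signs do not affect the objective. The matrix $V(\theta)$ multiplies lengths by a factor in $[1,\pi/2]$.

### B. Pose graphs and backbones

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected directed graph without self-loops, with $N\ge2$ vertices and $M$ edges. Directions are ignored in paths, cycles and minors. An edge $e=(i,j)$ carries a measurement $(\tilde\theta_e,\tilde t_e)$ and an information matrix $\Omega_e\succ0$. We write $\nabla_eu=u_j-u_i$.

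Let $a_e$ be the upper left entry of $\Omega_e$, and let $w_e$ be the largest eigenvalue of its lower right $2\times2$ block. Define
$$\Lambda_e=a_e+w_e|\tilde t_e|^2,\qquad \Lambda=\sum_e\Lambda_e .$$
The *anisotropy* $\kappa\ge1$ is the least number with $\operatorname{diag}(a_e,w_e,w_e)\preceq\kappa\Omega_e$ for every $e$. It does not change when a covariance is multiplied by a scalar.

We fix an integer $\beta$ that bounds $N$, $M$, and all $\|\Omega_e\|$, $\|\Omega_e^{-1}\|$ and $|\tilde t_e|$. Then $\kappa\le\beta^2$ and $\beta^{-1}\le\Lambda\le2\beta^4$.

For integers $h\ge3$ and $s\ge1$, an *$(h,s)$-backbone* is a spanning subgraph $\mathcal H$ with no $K_h$ minor, together with a *detour* for each edge $e\notin\mathcal H$. The detour is a path in $\mathcal H$ joining the ends of $e$. We require that:

- each detour has at most $s$ edges;
- each vertex lies on at most $s$ detours;
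- $w_e\le s\,w_{e'}$ for every edge $e'$ on the detour of $e$.

A $K_h$-minor-free graph is its own $(h,1)$-backbone, whatever its degrees and weights. Thus every graph has a backbone for some $h$, and planar graphs have $h=5$. A square grid with loop closures of bounded range and comparable weights has a $(5,O(1))$-backbone.

### C. Dirichlet energy and harmonic projection

For a function $u$ on $\mathcal V$, put $D(u)=\sum_{e\in\mathcal H}w_e|\nabla_eu|^2$. Fix an anchor vertex $o$, and suppose $u_o=0$. The Cauchy–Schwarz inequality, along detours and along paths to $o$, gives
$$\sum_{e\in\mathcal E}w_e|\nabla_eu|^2\le2s^3D(u),\qquad |u_x|^2\le\beta^2D(u)\quad(x\in\mathcal V).\tag{1}$$

A *region* is a set $R\subseteq\mathcal V\setminus\{o\}$. Let $\mathcal U_R$ be the space of real functions vanishing outside $R$, with the inner product whose squared norm is $D$. For $S\subseteq R$, let $P_S$ be the orthogonal projection of $\mathcal U_R$ onto the orthogonal complement of $\mathcal U_{R\setminus S}$. Thus $P_Su$ agrees with $u$ on $S$ and is harmonic on $R\setminus S$. Projections act on $\mathbb R^2$-valued functions coordinate by coordinate.

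## III. Problem Formulation

For a configuration $\mathcal X=(\theta,t)$, the residual of $e=(i,j)$ has angle and translation
$$\alpha_e\equiv\theta_j-\theta_i-\tilde\theta_e\in(-\pi,\pi],\qquad \tau_e=\operatorname{Rot}(-\theta_i-\tilde\theta_e)\big(\nabla_et-\operatorname{Rot}(\theta_i)\tilde t_e\big).$$
In these coordinates the maximum likelihood objective of [1] is
$$\mathcal F=\sum_ef_e,\qquad f_e=\tfrac18\big\|[\alpha_e;\ V(\alpha_e)\tau_e]\big\|_{\Omega_e}^2 .\tag{2}$$
It is invariant under a common rigid motion of all poses. We denote its minimum by $\mathcal F^\star$.

A configuration is *anchored* if $\theta_o=0$ and $t_o=0$. On anchored configurations, $\nabla\mathcal F$ is the gradient in $(\theta,t)$, and $\operatorname{grad}\mathcal F$ is the Riemannian gradient for the embedding in $\mathbb R^{4N}$ used in [1]. The *cut set* consists of the configurations with $\alpha_e=\pi$ for some $e$.

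**Problem 1.** Given $\varepsilon,\delta\in(0,1]$, find an anchored $\hat{\mathcal X}$ outside the cut set with $\|\operatorname{grad}\mathcal F(\hat{\mathcal X})\|\le\varepsilon$ and $\mathcal F(\hat{\mathcal X})\le\mathcal F^\star+\delta\Lambda$.

We count operations in exact real arithmetic. Elementary functions, sampling, eigendecompositions and the cubic subproblem of [6] are treated as exact operations of polynomial cost. Implied constants are absolute unless stated otherwise.

## IV. Algorithm Description

The algorithm performs global *sweeps* and then local steps. A sweep searches over a recursive decomposition built from the following objects.

A *$(q,m)$-splitting* of a nonempty region $R$ consists of a set $Z\subseteq R$ and, for each $p=1,\dots,q$, a partition
$$R=Z\sqcup Y_p\sqcup R_p^-\sqcup R_p^+$$
and a subspace $W_p$ of the range of $P_p:=P_{Z\cup Y_p}$. They must satisfy:

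- **(S1)** $|Z|\le m$, $\dim W_p\le m$, and $|R_p^\pm|\le\frac34|R|$.
- **(S2)** No edge of $\mathcal G$ joins $R_p^-$ to $R_p^+$. The *layers* $Y_p$ are disjoint, and no edge meets two of them.
- **(S3)** $\sum_{p=1}^q\operatorname{dist}(P_pu,W_p)^2\le2D(u)$ for all $u\in\mathcal U_R$.

Set
$$H=\lceil\log_{4/3}N\rceil+1,\qquad q=\lceil2\cdot10^4\,\kappa s^3H/\delta^2\rceil .$$
Starting from $\mathcal V\setminus\{o\}$, we use Theorem 1 to compute and store a splitting of the region, and then recursively of all its nonempty sides $R_p^\pm$. There are at most $H$ levels. We also store an orthonormal basis of each $W_p$. Let $\mathcal N$ be the set of multiples of $\delta\beta^{-C}$ in $[-\beta^C,\beta^C]$, where $C$ is a sufficiently large absolute constant.

The procedure $\mathrm{Search}(R)$ acts on the current configuration, and does nothing if $R$ is empty. Otherwise it tries every combination of:

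1. an index $p\le q$;
2. a displacement $v\in W_p^2$ with coefficients in $\mathcal N$, which is added to the positions;
3. new headings in $\mathcal N$ for the vertices of $Z$.

Headings on $Y_p$ are left unchanged. For each combination, the procedure calls $\mathrm{Search}(R_p^-)$ and $\mathrm{Search}(R_p^+)$. It keeps the outcome that minimizes the cost of the edges meeting $R$.

$\mathrm{Sweep}(\mathcal X)$ runs $\mathrm{Search}(\mathcal V\setminus\{o\})$ from $\mathcal X$ once for each anchor heading in $\mathcal N$. It returns the best outcome, rotated so that it is anchored.

The local steps use the constant $L=\beta^{O(1)}$ of Lemma 1, together with $\chi=1/(8\beta L)$ and $\hat L=200L/\chi^2$.

> **Algorithm 1: Global sweeps with local refinement**
>
> **Input:** the pose graph and a backbone, an anchored initialization $\mathcal X_{\rm in}$, tolerances $\varepsilon,\delta\in(0,1]$, and an integer $T\ge0$.
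>
> 1. Let $\mathcal X_0$ be the better of $\mathcal X_{\rm in}$ and the all-identity configuration.
> 2. For $k=0,\dots,T-1$, let $\mathcal X_{k+1}$ be the better of $\mathcal X_k$ and $\mathrm{Sweep}(\mathcal X_k)$.
> 3. Set $\mathcal X=\mathcal X_T$. While $\mathcal X$ is in the cut set or $\|\operatorname{grad}\mathcal F(\mathcal X)\|>\varepsilon$, take one of the following steps.
>    - *Escape step.* If $|\alpha_e|>\pi-\chi$ for some $e$, pick an end $x\ne o$ of $e$ and replace $\theta_x$ by the better of $\theta_x\pm2\chi$.
>    - *Newton step.* Otherwise, add to $\mathcal X$ a minimizer $d$ of $d^\top\nabla\mathcal F+\frac12d^\top\nabla^2\mathcal F\,d+\frac{\hat L}6|d|^3$.
> 4. Return $\hat{\mathcal X}=\mathcal X$.

## V. Convergence Analysis

We establish four facts:

1. The objective is comparable to an isotropic cost and has polynomially bounded derivatives outside the cut set.
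2. Every region has a splitting with small $m$.
3. Each sweep comes close to the global minimum.
4. Each local step gives sufficient decrease.

For the first, define $\rho_e\ge0$ by $\rho_e^2=a_e\alpha_e^2+w_e|\tau_e|^2$.

**Lemma 1.**

(i) We have $\rho_e^2/(8\kappa)\le f_e\le\rho_e^2$. The minimum $\mathcal F^\star$ is attained, and $\mathcal F(\mathcal X_0)\le10\Lambda$.

(ii) If $u_o=0$, then $\sqrt{\mathcal F(\theta,t+u)}\le\sqrt{\mathcal F(\theta,t)}+\sqrt{2s^3D(u)}$.

(iii) On the anchored sublevel set $\mathcal K=\{\mathcal F\le10\Lambda\}$, all positions are bounded by $\beta^{O(1)}$. Outside the cut set, $\|\operatorname{grad}\mathcal F\|\le\beta^{O(1)}|\nabla\mathcal F|$ on $\mathcal K$.

(iv) Where all positions are bounded by $\beta^{O(1)}$, the function $\mathcal F$ is $\beta^{O(1)}$-Lipschitz. There is $1\le L=\beta^{O(1)}$ such that, within distance 1 of $\mathcal K$, the first three derivatives of each $f_e$ have norm at most $L/M$ wherever $\alpha_e\neq\pi$.

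*Proof:* We have $\kappa^{-1}\operatorname{diag}(a_e,w_e,w_e)\preceq\Omega_e\preceq2\operatorname{diag}(a_e,w_e,w_e)$. With the bounds on $V$, this gives the inequalities in (i). At the all-identity configuration, $\rho_e^2\le\pi^2\Lambda_e\le10\Lambda_e$. On $\mathcal K$ we have $|\tau_e|^2\le80\kappa\beta\Lambda$, and summing along paths from $o$ bounds the positions.

For fixed $\theta$, the function $\sqrt{\mathcal F}$ is the Euclidean norm of an affine function of $t$. The linear part, applied to $u$, has squared norm at most $\sum_ew_e|\nabla_eu|^2$. Hence (1) gives (ii).

Write $\mathbf x=[\cos\phi;\sin\phi;x_d]$. Then $(\theta,t)=(2\phi,2\operatorname{Rot}(\phi)x_d)$, and the differential of this map has norm at most $2+|t|$. This completes (iii).

Finally, $f_e=\psi(\alpha_e)g_e$, where $\psi$ is the $2\pi$-periodic extension of $\operatorname{sinc}(\alpha/2)^{-2}$ from $[-\pi,\pi]$, and
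$$g_e=\tfrac12\big\|[\sin(\alpha_e/2);\ \tfrac12\operatorname{Rot}(-\alpha_e/2)\tau_e]\big\|^2_{\Omega_e}.\tag{3}$$
Adding $2\pi$ to $\alpha_e$ only changes the sign of the vector in (3). So $g_e$ is a trigonometric polynomial of bounded degree in the headings and a quadratic in the positions, with coefficients of size $\beta^{O(1)}$. The function $\psi$ is continuous, and its first three derivatives are bounded on $(-\pi,\pi)$. This proves (iv). Continuity and (iii) show that the minimum is attained. ∎

**Remark 1.** The one-sided derivatives of $\psi$ at $\pi$ are $\pi/2$ and $-\pi/2$. For a single edge with $\Omega_e=I$ and $\tau_e=0$, the cost is $\alpha_e^2/8$, which has a corner at $\alpha_e=\pi$. Thus the Lipschitz continuity of the gradient on all compact sets, asserted in [1, Theorem 2], fails at the cut set. We do not use it.

The second fact is the separator theorem.

**Theorem 1.** Given an $(h,s)$-backbone and an integer $q\ge2$, every nonempty region has a $(q,m)$-splitting with
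$$m=O(h^8s^4q^7\log^4\beta).$$
A randomized algorithm, whose output is always correct, finds one in expected time $\beta^{O(1)}$.

*Proof:* See Appendices A–C. ∎

To state the third fact, let $\vartheta_i$ be the distance on the circle between $\theta_i$ and $\theta_i^\star$. Define
$$\Theta(\mathcal X)=\min_{\mathcal X^\star}\sum_{e=(i,j)}\Lambda_e(\vartheta_i^2+\vartheta_j^2),\qquad \Xi(\mathcal X)=\mathcal F(\mathcal X)+\Theta(\mathcal X)+\beta^{-1}.$$
The minimum is over all global minimizers $\mathcal X^\star=(\theta^\star,t^\star)$, anchored or not. We always have $\Theta\le20\Lambda$, so $\Xi\le31\Lambda$ on $\mathcal K$.

**Theorem 2.** For every $\mathcal X\in\mathcal K$,
$$\mathcal F(\mathrm{Sweep}(\mathcal X))\le\mathcal F^\star+\delta\,\Xi(\mathcal X).$$

*Proof:* Call a configuration a *candidate* if it results from one choice of the anchor heading and one combination at each region reached. By (S2), when $\mathrm{Search}(R)$ is called, every outside neighbor of $R$ already has its final pose. No edge meets both sides of a split, so the two recursive calls optimize disjoint sums over disjoint variables. By induction, the sweep returns a candidate of least cost. It suffices to construct one good candidate.

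*Step 1: the available budget.* Write $\Xi=\Xi(\mathcal X)$. Let $\mathcal X^\star$ attain $\Theta(\mathcal X)$, and translate it so that $t_o^\star=0$. Put
$$\mu_e=2\rho_e(\mathcal X^\star)^2+4\Lambda_e(\vartheta_i^2+\vartheta_j^2).$$
Suppose that in $\mathcal X^\star$ one or both ends of $e$ receive their headings from $\mathcal X$. Then $\rho_e$ changes by at most $\sqrt{\Lambda_e}(\vartheta_i+\vartheta_j)$, so the new cost of $e$ is at most $\mu_e$. The triangle inequality also gives
$$|\nabla_e(t^\star-t)|\le|\tau_e(\mathcal X^\star)|+|\tau_e(\mathcal X)|+|\tilde t_e|\vartheta_i .$$
By Lemma 1(i),
$$\sum_e\mu_e\le16\kappa\Xi,\qquad D(t^\star-t)\le48\kappa\Xi .\tag{4}$$

*Step 2: choosing the layers.* Assign $u_R=t^\star-t$ to the root region. At a region $R$ with assigned function $u_R$, let $v_p$ be the projection of $P_pu_R$ onto $W_p^2$. By (S2) and (S3), some $p$ satisfies
$$D(P_pu_R-v_p)+\sum_{e\text{ meets }Y_p}\mu_e\le\frac1q\Big(2D(u_R)+\sum_{e\text{ meets }R}\mu_e\Big).\tag{5}$$
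Select this $p$, and put $v_R=v_p$ and $z_R=P_pu_R-v_p$.

The function $u_R-P_pu_R$ vanishes on $Z\cup Y_p$. Assign its restrictions to the two sides $R_p^\pm$. These restrictions are orthogonal, and their energies sum to at most $D(u_R)$.

On each level, the energies $D(u_R)$ therefore sum to at most $D(t^\star-t)$. Each edge meets at most one region of that level. By (4), the left sides of (5), summed over all regions reached, total at most
$$\eta=112\,H\kappa\Xi/q .$$

*Step 3: the cost before rounding.* Let $t'=t+\sum_Rv_R$. Let $\theta'$ equal $\theta$ on the selected layers and $\theta^\star$ elsewhere. Step 1 gives $\mathcal F(\theta',t^\star)\le\mathcal F^\star+\eta$.

By construction $t^\star-t'=\sum_Rz_R$. The function $z_R$ lies in the range of $P_p$, so it is orthogonal to all functions supported in the descendants of $R$. If neither of two regions descends from the other, then they are disjoint and no edge joins them. Hence the $z_R$ are mutually orthogonal, and $D(t^\star-t')\le\eta$. Lemma 1(ii) and the choice of $q$ give
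$$\sqrt{\mathcal F(\theta',t')}\le\sqrt{\mathcal F^\star}+\sqrt\eta+\sqrt{2s^3\eta}\le\sqrt{\mathcal F^\star}+\sqrt{6s^3\eta}\le\sqrt{\mathcal F^\star}+\tfrac\delta5\sqrt\Xi .$$
Since $\mathcal F^\star\le\Xi$, we obtain $\mathcal F(\theta',t')\le\mathcal F^\star+\delta\Xi/2$.

*Step 4: rounding.* The selected sets $Z\cup Y_p$ partition $\mathcal V\setminus\{o\}$, and $\dim W_p\le|Z\cup Y_p|$. So the $v_R$ have at most $2N$ coefficients in total. By (4), each is bounded by $\beta^{O(1)}$, and by (1) so are the positions $t'$. These bounds do not involve $C$.

Round the coefficients, the anchor heading, and the headings on the sets $Z$ to $\mathcal N$. The result is a candidate. By (1), no coordinate of the configuration moves by more than $2N\delta\beta^{1-C}$. For $C$ large, Lemma 1(iv) bounds the change in cost by $\delta/(2\beta)\le\delta\Xi/2$. ∎

The last fact concerns the local steps.

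**Lemma 2.** Every local step, except possibly the final one, decreases $\mathcal F$ by at least $\beta^{-O(1)}\varepsilon^{3/2}$. No local step increases $\mathcal F$.

*Proof:* Inductively, the current point lies in $\mathcal K$. For an escape step, let $\varphi(y)$ be the cost after adding $y$ to $\theta_x$. This function is continuous and piecewise smooth, with $\varphi''\le L$ between breakpoints on $[-2\chi,2\chi]$. When the residual angle of an edge $e'$ passes through $\pi$, that edge contributes a jump of $-\pi g_{e'}\le0$ to $\varphi'$. The selected edge does so at some $|y|<\chi$, where (3) gives $g_e\ge1/(2\beta)$. Therefore
$$\varphi(2\chi)+\varphi(-2\chi)-2\varphi(0)=\int(2\chi-|y|)_+\,d\varphi'(y)\le4L\chi^2-\frac{\pi\chi}{2\beta}\le-\frac\chi\beta .$$
The better of the two moves gains at least $\chi/(2\beta)$.

For a Newton step, the minimum of the model is nonpositive, so $\hat L|d|^2/6\le L+L|d|/2$. This forces $|d|\le\chi/4$, and the whole step stays outside the cut set. As in [6], Taylor's theorem and stationarity of the model give
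$$\mathcal F(\mathcal X)-\mathcal F(\mathcal X+d)\ge\frac{\hat L}{12}|d|^3,\qquad|\nabla\mathcal F(\mathcal X+d)|\le\hat L|d|^2 .$$
If the algorithm does not stop at $\mathcal X+d$, then Lemma 1(iii) gives $|\nabla\mathcal F(\mathcal X+d)|\ge\beta^{-O(1)}\varepsilon$. The claimed decrease follows. ∎

We can now state the main result.

**Theorem 3.** For arbitrary measurements, arbitrary $\Omega_e\succ0$ and any initialization, Algorithm 1 has the following properties.

(a) *Stationarity.* The output lies outside the cut set and satisfies $\|\operatorname{grad}\mathcal F(\hat{\mathcal X})\|\le\varepsilon$ and $\mathcal F(\hat{\mathcal X})\le\mathcal F(\mathcal X_{\rm in})$. For every $T\ge0$, the number of local steps is at most
$$1+\beta^{O(1)}\big(\mathcal F(\mathcal X_T)-\mathcal F^\star\big)\,\varepsilon^{-3/2}.$$

(b) *Global near-optimality.* If $T\ge1$, then
$$\mathcal F(\hat{\mathcal X})\le\mathcal F^\star+31\,\delta\Lambda .$$

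(c) *Relative error.* If $\Xi\le\varrho\mathcal F$ on $\mathcal K$ and $\delta\varrho\le\frac12$, then
$$\mathcal F(\hat{\mathcal X})\le(1+2\delta\varrho)\,\mathcal F^\star+10\Lambda\,2^{-T}.$$

(d) *Cost of the sweeps.* With an $(h,s)$-backbone, the $T$ sweeps and their splittings take expected time
$$T\exp\!\Big(\big(hs\kappa\,\delta^{-1}\log\beta\big)^{O(1)}\Big).$$

*Proof:* Part (a) follows from Lemma 2. Part (b) follows from Theorem 2, the bound $\Xi\le31\Lambda$, and monotonicity of the cost. Under the hypothesis of (c), Theorem 2 gives $\mathcal F(\mathcal X_{k+1})\le\mathcal F^\star+\delta\varrho\,\mathcal F(\mathcal X_k)$, and we sum the geometric series.

For (d), at most $(2q)^H$ splittings are computed. A call to Search tries at most $q|\mathcal N|^{3m}$ combinations, with two recursive calls for each. A sweep thus costs at most $(2q|\mathcal N|^{3m})^{H}|\mathcal N|\beta^{O(1)}$. Here $|\mathcal N|\le\beta^{O(1)}/\delta$, and $m$ is given by Theorem 1. ∎

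One sweep with tolerance $\delta/31$, followed by the local steps, solves Problem 1. The time is quasi-polynomial in $N$ whenever $\beta$ and $1/\varepsilon$ are polynomial in $N$ and $h,s,\kappa,1/\delta$ are polylogarithmic. With $T=0$, no backbone is needed.

## VI. Random Noise and Hardness

### A. Relative error under the Lie-theoretic model

In the model of [1], each true relative pose of a ground truth $\mathcal X^\diamond$ is multiplied on the right by $\operatorname{Exp}(\eta_e)$. The vectors $\eta_e$ are independent centered Gaussians with covariances $\Sigma_e=\Omega_e^{-1}$. In this subsection, constants may depend on a fixed $c\ge1$.

**Theorem 4.** Suppose $\sigma^2I\preceq\Sigma_e\preceq c\sigma^2I$ with $0<\sigma\le1$, and all true edge lengths are at most $c$. Suppose also that $\mathcal G$ contains at least $M/c$ edge-disjoint cycles with at most $c$ edges each. Then, with probability $1-O(1/M)$:

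(i) We have $\kappa\le c$ and $M=O(\mathcal F^\star)$, and we may take $\beta=O(M/\sigma^2)$.

(ii) We have $\Xi\le\varrho\mathcal F$ with $\varrho=O(\sigma^{-2}\log M)$.

(iii) Suppose in addition that the true positions form a square lattice $\{1,\dots,n\}^2$, with one pose per point and all nearest neighbors joined. Then we may take $\varrho=O(\log M)$, uniformly in $\sigma$.

*Proof:* The bound on $\kappa$ is immediate. At the ground truth, the residual is $\operatorname{Exp}(-\eta_e)$, so $\alpha_e^2+|\tau_e|^2\le4|\eta_e|^2$. Chebyshev's inequality and Gaussian tail bounds give, with the stated probability,
$$\mathcal F(\mathcal X^\diamond)=O(M),\qquad\max_e|\tilde t_e|^2=O(\log M),\qquad\max_e\Lambda_e=O(\sigma^{-2}\log M).$$
For every configuration,
$$\alpha_e^2+|\tau_e|^2\le8c\sigma^2f_e.\tag{6}$$

Around a cycle, the signed sum of the $\alpha_e$ modulo $2\pi$ does not depend on the configuration. For each given cycle, it is the reduction of a centered Gaussian with variance in $[4\sigma^2,4c^2\sigma^2]$. With probability bounded below, this Gaussian has modulus in $[\sigma,2\sigma]$. In that case (6) shows that the cycle costs at least $1/(8c^2)$ in every configuration. These events are independent across the cycles, so Chebyshev's inequality gives $M=O(\mathcal F^\star)$. This proves (i), and $\Theta\le20\Lambda$ gives (ii).

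For (iii), we use the rigidity theorem of Friesecke, James and Müller [18, Theorem 3.1]. For every $W^{1,2}$ map $y$ from a square to $\mathbb R^2$, there is a rotation $O$ with
$$\int|\nabla y-O|^2\le C_0\int\operatorname{dist}(\nabla y,\mathrm{SO}(2))^2,$$
where $C_0$ does not depend on the size of the square.

Cut each lattice cell into two triangles, and let $y$ interpolate $t_i^\diamond\mapsto t_i$ linearly. Put $\varphi_i=\theta_i-\theta_i^\diamond$. Let $\xi_e$ be the sum of $|\alpha_e|+|\tau_e|$ over the two configurations $\mathcal X$ and $\mathcal X^\diamond$. For $e=(i,j)$, the quantity $\xi_e$ bounds both $|\nabla_et-\operatorname{Rot}(\varphi_i)\nabla_et^\diamond|$ and the circle distance between $\varphi_i$ and $\varphi_j$. On a triangle with legs $e,e'$, it follows that $|\nabla y-\operatorname{Rot}(\varphi_i)|=O(\xi_e+\xi_{e'})$ for each of its vertices $i$.

Rigidity and (6) now give an angle $\bar\varphi$ with
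$$\sum_i\operatorname{dist}(\varphi_i,\bar\varphi)^2=O\big(\sigma^2(\mathcal F(\mathcal X)+\mathcal F(\mathcal X^\diamond))\big)=O(\sigma^2\mathcal F(\mathcal X)).$$
Apply this also to a global minimizer, and rotate the minimizer so that the two angles $\bar\varphi$ agree. Degrees are bounded, so $\Theta(\mathcal X)=O(\log M)\mathcal F(\mathcal X)$. ∎

Let $\zeta\in(0,1]$. Taking $\delta=\zeta/(4\varrho)$ and a suitable $T=O(\log(\beta/\zeta))$ in Theorem 3(c) gives
$$\mathcal F(\hat{\mathcal X})\le(1+\zeta)\mathcal F^\star$$
from every initialization. In case (iii), the sweeps take expected time $\exp((\zeta^{-1}\log(N/\sigma))^{O(1)})$ for every $\sigma\in(0,1]$. In case (ii), with bounded $h$ and $s$ and fixed $\zeta$, they take quasi-polynomial time whenever $1/\sigma$ is at most polylogarithmic.

### B. A restriction on the graph is necessary

**Theorem 5.** There is an absolute $\delta_0>0$ such that finding a configuration of cost at most $\mathcal F^\star+\delta_0\Lambda$ on general graphs is NP-hard, even when $\kappa=1$ and $\beta=O(M)$.

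*Proof:* For some $c_1>0$, it is NP-hard to find a cut within $c_1m_0$ of the maximum in a graph with $m_0$ edges [19]. Take such a graph with no isolated vertices, add an anchor, and set $A=\lceil2/c_1\rceil$. All measured translations are zero, and an edge of weight $\gamma$ has $\Omega_e=8\gamma I$.

Give each original edge angle $\pi$ and weight 1. For each original vertex $x$, add edges $(o,x)$ and $(x,o)$, each with angle $\pi/2$ and weight $A\deg x$. The angular cost of this pair is $A\deg x\,(\pi^2/2+2d_x^2)$, where $d_x=\operatorname{dist}(\theta_x,\pi\mathbb Z)$.

Round the headings of an anchored configuration to $\{0,\pi\}$, and let $U$ be the number of uncut edges. An uncut edge $xy$ had cost at least $\pi^2-2\pi(d_x+d_y)$. Hence
$$\mathcal F\ge\pi^2(Am_0+U)+\sum_x\deg x\,(2Ad_x^2-2\pi d_x)\ge\pi^2(Am_0+U-m_0/A).$$
An optimal cut gives $\mathcal F^\star\le\pi^2(Am_0+U_{\min})$, and $\Lambda=8(1+4A)m_0$. For small $\delta_0$, a configuration of cost at most $\mathcal F^\star+\delta_0\Lambda$ therefore yields $U\le U_{\min}+c_1m_0$. ∎

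## VII. Conclusion

For the anisotropic likelihood of [1], stationarity can be combined with near-global optimality without a small-noise assumption. The time is quasi-polynomial on graphs with a minor-free backbone, and the corresponding task is NP-hard on general graphs. We have not determined whether polynomial time is possible on planar graphs, or whether the dependence on $\kappa$ is necessary.

## Appendix A. Closed Walks

Fix a region $R$ with $n$ vertices. Let $\mathsf L_R$ be the matrix of the form $D$ on $\mathcal U_R$, and put
$$Q=I-\frac{\mathsf L_R}{2\beta^2},\qquad\Gamma=2\beta^5,\qquad b=12\log\Gamma .$$
Weighted degrees are at most $\beta^2$, so $Q$ is symmetric, entrywise nonnegative and positive semidefinite. By (1), $Q\preceq(1-1/\Gamma)I$. Thus the entries of every power of $Q$ are at most 1, and the entries of $G=(I-Q)^{-1}$ are at most $\Gamma$.

A walk $\omega=(\omega_0,\dots,\omega_\ell)$ in $R$ has length $|\omega|=\ell$ and weight $Q(\omega)=\prod_jQ(\omega_{j-1},\omega_j)$. Each step of positive weight stays in place or follows an edge of $\mathcal H$. The *loop measure* gives each closed walk of positive length the mass $\nu(\omega)=Q(\omega)/|\omega|$.

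The closed walks of length $\ell$ have mass at most $n(1-1/\Gamma)^\ell$. So the total mass is at most $\Gamma^2$. The closed walks longer than $\Gamma^2$ have mass at most $\Gamma^2e^{-\Gamma}\le1$, and we call the others *short*.

We use the loop-erasure formula [17, Section 9.5], valid for any nonnegative matrix of spectral radius below 1. For a self-avoiding path $\gamma$,
$$\sum_{\omega:\ \mathrm{LE}(\omega)=\gamma}Q(\omega)=Q(\gamma)\exp\big(\nu\{\omega:\omega\text{ meets }\gamma\}\big),\tag{7}$$
where LE is chronological loop erasure. Taking $\gamma$ to be a single vertex $x$ shows that the closed walks through $x$ have mass $\log G(x,x)\le b$.

Let $\nu_\ell(\gamma)$ be the mass of the closed walks that meet $\gamma$ and have length at least $\ell$. An *arc* of a closed walk is a sequence of fewer than $|\omega|$ consecutive steps, read cyclically. Call $\omega$ *bad* if some arc has a loop erasure $\gamma$ with $\nu_{|\omega|}(\gamma)>b$. Otherwise call it *good*.

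**Lemma 3.** The short bad closed walks have mass at most 1.

*Proof:* Fix $\ell\ge1$, and apply (7) to $zQ$ with $z=e^{-1/\ell}$. A walk of length at most $\ell$ has $1\le ez^{|\omega|}$. A walk of length at least $\ell$ has $z^{|\omega|}\le\frac12$. Hence
$$\sum_{\mathrm{LE}(\omega)=\gamma,\ |\omega|\le\ell}Q(\omega)\le e\,Q(\gamma)\exp\big(\nu_1(\gamma)-\tfrac12\nu_\ell(\gamma)\big).$$
By (7), the sum of $Q(\gamma)e^{\nu_1(\gamma)}$ over the self-avoiding paths from $x$ to $y$ is $G(x,y)$. Consider the walks from $x$ to $y$ of length at most $\ell$ whose erasure has $\nu_\ell>b$. Their total weight is therefore at most $\Gamma e^{1-b/2}$.

A bad closed walk of length $\ell$ is specified by such an arc, the starting time of the arc, and a return walk. The $\ell$ starting times cancel the factor $1/\ell$ in $\nu$. The return walks of the required length have total weight at most 1. Summing over $x$, $y$ and $\ell\le\Gamma^2$ bounds the bad mass by $\Gamma^5e^{1-b/2}=e/\Gamma\le1$. ∎

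The loop measure also controls the overlap of harmonic projections.

**Lemma 4.** If $Z,Y,Y'\subseteq R$ are disjoint, then
$$\operatorname{tr}(P_{Z\cup Y}P_{Z\cup Y'})\le|Z|+\nu\{\omega:\omega\text{ meets both }Y\text{ and }Y'\}.$$

*Proof:* The entry $P_S(x,y)$ is the total weight of the walks from $x$ that end at $y$ on their first visit to $S$. In the sum $\sum_{x,y}P_{Z\cup Y}(x,y)P_{Z\cup Y'}(y,x)$, a nonzero term with $x$ or $y$ in $Z$ has $x=y$. These terms contribute $|Z|$.

The remaining terms sum the weights of certain closed walks. Each starts in $Y'$, reaches $Y$, and ends at its first subsequent visit to $Y'$. In cyclic order, its starting time is the only visit to $Y'$ whose preceding visit to $Y\cup Y'$ lies in $Y$. Consequently all cyclic shifts of all these walks are distinct. The shifts of one such walk $\omega$ have total mass $Q(\omega)$, and they meet both sets. ∎

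To obtain a family of polynomial size, let $\nu_0\le\Gamma^2$ be the mass of the short closed walks. Draw $J=\Gamma^6$ of them independently, with probabilities proportional to $\nu$. This takes polynomial time: choose the length and starting vertex with probability proportional to $Q^\ell(x,x)/\ell$, and then generate the steps using powers of $Q$. Give each sample mass $\nu_0/J$, and call the resulting measure $\hat\nu$.

Consider the event "bad" and the events "meets $A$, meets $A'$, and has length at least $\ell$", for $A,A'\subseteq R$ and $\ell\le\Gamma^2$. By Hoeffding's inequality, $\hat\nu$ estimates the mass of the short walks in each of these events to within 1, except with probability at most
$$2(4^n\Gamma^2+1)e^{-2\Gamma^2}<\tfrac12 .$$
In that case we call the sample *accurate*. An accurate sample has three properties.

- **(A1)** The bad samples have mass at most 2.
- **(A2)** The samples through any vertex have mass at most $2b$. So do the samples of length at least $|\omega|$ that meet a given erased arc of a good sample $\omega$.
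- **(A3)** For any two sets, the $\nu$-mass of the closed walks meeting both exceeds their $\hat\nu$-mass by at most 2.

## Appendix B. Packing Short Chains

There is an absolute integer $c_0$ such that every graph of average degree at least $c_0j^2$ contains a subdivision of $K_j$ [20]. Put
$$g=2qs,\qquad r=2g(\lceil\log_2N\rceil+1),\qquad k=1024c_0h^4r,\qquad\lambda=16k^2rb .$$

A *chain* from $x\in R$ to $y\in R$ is a sequence of at most $r+1$ distinct vertices of $\mathcal V$, called *stops*, that begins at $x$ and ends at $y$. A single stop is allowed. Each two consecutive stops are joined by an edge of $\mathcal H$ or by a named sample that visits both. No sample is named twice.

A chain uses at most $2r+2$ *resources*:

- its stops, each of capacity 1;
- its named samples, each of capacity equal to its mass;
- the ordered pair $(x,y)$, of capacity $\lambda/n^2$.

A *packing* assigns a weight $\phi(c)\ge0$ to each chain $c$, so that the total weight using each resource is at most its capacity.

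**Lemma 5.** If the sample is accurate, every packing has total weight at most $\lambda/(256r)$.

*Proof:* Discard the chains that name a bad sample. By (A1), this loses weight at most $2\le\lambda/(512r)$. Let $\Phi$ be the remaining weight. We show that $\Phi\le\lambda/(512r)$.

*Few chains intersect.* In each chain, replace every named sample by the loop erasure of an arc between the corresponding stops. This gives a connected subgraph of $\mathcal H$, the *trace* of the chain. Say that $c$ *blames* $c'$ in either of two cases:

- a stop of $c$ is a stop of $c'$ or lies on a sample named by $c'$;
- an erased arc of $c$, taken from a sample $\omega$, meets a sample named by $c'$ of length at least $|\omega|$.

If two traces meet, then one of the chains blames the other. By (A2) and the capacities, a fixed chain blames total weight at most $(r+1)(1+2b)+2rb\le8rb$. Therefore
$$\sum_{(c,c'):\ \text{traces meet}}\phi(c)\phi(c')\le16rb\,\Phi.\tag{8}$$

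*A dense drawing.* Choose $x_1,\dots,x_k,y_1,\dots,y_k$ independently and uniformly from $R$. Given these, fill each slot $(i,j)$ independently. A chain $c$ from $x_i$ to $y_j$ is chosen with probability $n^2\phi(c)/\lambda$, and the slot is otherwise left empty. The pair capacities make this possible.

Unconditionally, a slot holds $c$ with probability $\phi(c)/\lambda$. Two slots in different rows and different columns are independent. Call such a pair a *conflict* if their traces meet. The expected number of filled slots is $k^2\Phi/\lambda$. By (8), the expected number of conflicts is at most
$$\frac{8k^4rb\,\Phi}{\lambda^2}=\frac{k^2\Phi}{2\lambda}.$$
Empty one slot of each conflict. In some outcome, the remaining slots form a bipartite graph $B$ on $2k$ vertices with average degree at least $k\Phi/(2\lambda)$. Edges of $B$ with no common end have disjoint traces.

*The excluded minor.* Suppose $B$ contains a subdivision of $K_{h^2}$. Choose $h$ of its branch vertices, and route each pair of them through two further branch vertices reserved for that pair. This gives a subdivision of $K_h$ in which every path has at least three edges.

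For a branch vertex $a$ of this subdivision, let $X_a$ be the union of the traces of its incident subdivision edges. For a pair $a,a'$, let $X_{aa'}$ be the union of the traces along their path, omitting its first and last edges. All these sets are connected. The sets $X_a$ are pairwise disjoint, and so are the sets $X_{aa'}$. Each $X_{aa'}$ meets $X_a$ and $X_{a'}$ and no other $X_{a''}$. Choosing a minimal path from $X_a$ to $X_{a'}$ in each $X_{aa'}$ gives a $K_h$ minor of $\mathcal H$, a contradiction.

Hence $k\Phi/(2\lambda)<c_0h^4$, which is the required bound. ∎

## Appendix C. Construction of the Splitting

We prove Theorem 1 with $m=\lceil q^4s\lambda\rceil$, which has the stated order. If $n<\lambda$, take $Z=R$ and $W_p=\mathcal U_R$, with all other sets empty. Now assume $n\ge\lambda$, and suppose for the moment that the sample is accurate.

### A. Greedy packing

Start with the zero packing. While some chain has no saturated resource, raise its weight until one of its resources is saturated. There are at most $N+J+n^2$ rounds, and each chain can be found by breadth-first search.

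At the end, Lemma 5 bounds the total capacity of the saturated resources by $(2r+2)\lambda/(256r)\le\lambda/64$. Let $Z_0$ be the set of saturated vertices. Then $|Z_0|\le\lambda/64$, the saturated samples have mass at most $\lambda/64$, and at most $n^2/64$ pairs are saturated.

Let $\mathcal A$ be the graph on $\mathcal V\setminus Z_0$ in which two vertices are adjacent if they are adjacent in $\mathcal H$ or lie on a common unsaturated sample. A shortest path in $\mathcal A$ repeats neither a vertex nor a sample. So every ordered pair of vertices of $R$ at distance at most $r$ in $\mathcal A$ is saturated. It follows that every ball of radius $r/2$ in $\mathcal A$ contains at most $n/8$ vertices of $R$.

### B. Balanced layers

Write $B(x,j)$ for a ball in $\mathcal A$. Start with $A=\emptyset$ and $U=R\setminus Z_0$. Pick $x\in U$, and take the least $j\ge0$ with
$$|B(x,(j+1)g)\cap U|\le2\,|B(x,jg)\cap U|.$$
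Then $j\le\log_2n$, so $(j+1)g\le r/2$. Add $B(x,jg)\cap U$ to $A$, and remove $B(x,(j+1)g)$ from $U$. Repeat until at least $n/2$ vertices have been removed.

Each round removes at most $n/8$ vertices and adds at least half of them to $A$. Also $|Z_0|\le n/8$. At the end, therefore, $|A|\ge n/4$ and $|U|\ge n/4$, and the distance between $A$ and $U$ exceeds $g$.

Let $Z$ consist of the vertices of $R$ that lie in $Z_0$ or are ends of an edge whose detour meets $Z_0$. Then $|Z|\le3s\lambda/64$. For $x\in R\setminus Z$, let $d(x)\in[0,\infty]$ be its distance from $A$ in $\mathcal A$. Define subsets of $R\setminus Z$ by
$$R_p^-=\{d\le(2p-1)s\},\qquad Y_p=\{(2p-1)s<d\le2ps\},\qquad R_p^+=\{d>2ps\}.$$
The set $R_p^-$ misses $U$, and $R_p^+$ misses $A$. So both have at most $3n/4$ vertices.

If an edge of $\mathcal G$ has both ends in $R\setminus Z$, then its ends are at distance at most $s$ in $\mathcal A$. The values of $d$ on opposite sides, or on different layers, differ by more than $s$. This proves (S2).

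### C. The subspaces

A sample meeting two different layers must be saturated, since it would otherwise make them adjacent in $\mathcal A$. For $p\ne p'$, Lemma 4 and (A3) give
$$\operatorname{tr}(P_pP_{p'})\le\frac{3s\lambda}{64}+\frac\lambda{64}+2\le s\lambda.\tag{9}$$

In the inner product of $\mathcal U_R$, the left side of (9) is the squared Hilbert–Schmidt norm of $P_pP_{p'}$. For $\bar P=q^{-1}\sum_pP_p$, we thus have
$$\big\|\bar P^2-q^{-1}\bar P\big\|_{\rm HS}=q^{-2}\Big\|\sum_{p\ne p'}P_pP_{p'}\Big\|_{\rm HS}\le\sqrt{s\lambda}.$$
Each eigenvalue of $\bar P$ above $2/q$ gives an eigenvalue of $\bar P^2-q^{-1}\bar P$ above $2/q^2$. The span $W$ of the corresponding eigenvectors therefore has dimension at most $q^4s\lambda/4$. Put $W_p=P_pW$. This completes (S1).

For $u\in\mathcal U_R$, let $u^\perp$ be its component orthogonal to $W$. Then
$$\sum_p\operatorname{dist}(P_pu,W_p)^2\le\sum_pD(P_pu^\perp)=q\langle u^\perp,\bar Pu^\perp\rangle\le2D(u),$$
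which is (S3).

Accuracy of the sample was used only to obtain the bound $\lambda/64$ on saturated capacity and the inequality (9). Both can be checked directly, and we draw a new sample if either fails. Each attempt takes time $\beta^{O(1)}$ and succeeds with probability at least $1/2$. This proves Theorem 1. ∎
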